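\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\STARS}{\textsf{STARS}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\textbf{Randomized Derivative-Free Optimization of Noisy\\[2pt]
Convex Functions: A Proof by Reflection}}

\vspace{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Chen and Wild's convergence theorems
for \STARS, a randomized derivative-free method for noisy convex functions.
Earlier proofs pass through a Gaussian-smoothed objective. We instead pair each
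search direction with a mirror image and apply the mean value theorem to the
objective itself. The argument (1) needs no smoothed function and no
differentiation under the integral or integration by parts; (2) obtains the
additive and multiplicative cases from a single estimate; and (3) gives
slightly smaller bounds for the same stepsizes.
\end{abstract}

\section{Introduction}

We revisit the convergence analysis of the \STARS{} algorithm of Chen and Wild
\cite{CW}. The algorithm applies to the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x)=\E_\xi\big[\tilde f(x;\xi)\big],
\end{equation}
in which $f$ is smooth and convex and only the noisy values $\tilde f(x;\xi)$
can be observed. Each iteration moves along a Gaussian direction by an amount
computed from a forward difference, whose stepsize $\mu$ is tuned to the noise.
The main results of \cite{CW}, Theorem~4.5 for additive noise and Theorem~5.7
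for multiplicative noise, bound the average expected error after $N$ iterations
by a term of order $n/N$ plus a term due to the noise.

Methods of this kind are usually analyzed by smoothing, following Flaxman et
al.~\cite{FKM} and Nesterov and Spokoiny \cite{NS}. One introduces
$f_\mu(x)=\E_u[f(x+\mu u)]$, identifies the mean of the finite-difference
estimator with $\nabla f_\mu$, notes that $f_\mu$ is convex, and compares
$f_\mu$ with $f$ from above and from below. Chen and Wild import these facts
and combine them with a separate least-squares analysis for each noise model.
Hall and Carey \cite{HC} also use $f_\mu$ in extending the additive theorem to
estimated parameters, as do Farzin et al.~\cite{FPBS} for noise-free
quasar-convex functions. Smoothing can be avoided by a direct Taylor expansion,
but this leaves an error proportional to $\mu\|x_k-x^*\|$ in each step. The
smoothing-free analysis of Rando et al.~\cite{RMVR} for convex functions
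accordingly imposes a summability condition that excludes the constant
stepsizes considered here.

Our approach is to reflect the direction $u$ in the hyperplane orthogonal to
$x-x^*$. The two resulting trial points are equally likely, and the chord
joining them is parallel to $x-x^*$. By the mean value theorem, the difference
of their function values is a multiple of $\langle\nabla f(y),x-x^*\rangle$ for
some $y$ near $x$, and this is the quantity that convexity controls. This
observation replaces all four facts about $f_\mu$. We also separate the noise
from the finite difference by an exact identity. The least-squares theorems and
auxiliary lemmas of \cite{CW} (numbered 4.3, 4.4, and 5.3--5.6 there) are then
unnecessary, as is the numerical maximization over $n$ in the additive case.

Several ingredients are not new. The recursion for $\|x_k-x^*\|^2$ and the
second-moment estimate in Lemma~\ref{lem:main}(b) follow \cite{NS}.
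Inequality (\ref{eq:three}) is standard and is closely related to the inexact
oracles of Devolder et al.~\cite{DGN}. Saha et al.~\cite{SKM} reflect a random
direction about the gradient to compute the mean of a sign-based estimator.
The inequality in Lemma~\ref{lem:main}(a) is known through smoothing, with $n$
in place of $n+2$. Our contribution is its proof by reflection, which we have
not seen elsewhere, and the resulting short derivation of both theorems.

Section~\ref{sec:prelim} contains the reflection argument.
Section~\ref{sec:alg} states the algorithm and proves an estimate that is
independent of the noise model. Sections~\ref{sec:add} and~\ref{sec:mul}
evaluate that estimate for additive and multiplicative noise.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $f:\R^n\to\R$ is convex, $\nabla f$ is $L_1$-Lipschitz in the
Euclidean norm, $x^*$ is a minimizer, and $f^*=f(x^*)$. For all $x,y\in\R^n$,
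\begin{align}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|&\le \tfrac{L_1}{2}\|y-x\|^2,
\label{eq:taylor}\\
\|\nabla f(x)\|^2&\le 2L_1(f(x)-f^*),\label{eq:grad}\\
\langle\nabla f(y),x-x^*\rangle&\ge f(x)-f^*-\tfrac{L_1}{2}\|y-x\|^2.
\label{eq:three}
\end{align}
The first is the usual Taylor bound, and the second follows by taking
$y=x-\nabla f(x)/L_1$. For the third, note that the tangent plane of $f$ at $y$
is at least $f(x)-\frac{L_1}{2}\|y-x\|^2$ at $x$, by (\ref{eq:taylor}), and at
most $f^*$ at $x^*$, by convexity.

If $u\sim\mathcal N(0,I_n)$, then $\|u\|^2$ is chi-squared with $n$ degrees of
freedom, so
\begin{equation}\label{eq:mom}
\E\|u\|^2=n,\qquad \E\|u\|^4=n(n+2),\qquad \E\|u\|^6=n(n+2)(n+4).
\end{equation}
For every unit vector $e$, rotational invariance then gives
\begin{equation}\label{eq:mixed}
\E\langle u,e\rangle^2=1,\qquad
\E\big[\langle u,e\rangle^2\|u\|^2\big]=\tfrac1n\E\|u\|^4=n+2.
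\end{equation}

\subsection{Reflected Directions}

For $\mu>0$, denote the noise-free estimator in the direction $u$ by
\[
g_\mu(x)=\frac{f(x+\mu u)-f(x)}{\mu}\,u .
\]

\begin{lemma}\label{lem:main}
Let $x\in\R^n$, $\mu>0$, and $u\sim\mathcal N(0,I_n)$. Then
\begin{itemize}
\item[(a)] $\E\langle g_\mu(x),x-x^*\rangle\ge f(x)-f^*-\frac12L_1\mu^2(n+2)$;
\item[(b)] $\E\|g_\mu(x)\|^2\le 4L_1(n+2)(f(x)-f^*)+\frac12L_1^2\mu^2n(n+2)(n+4)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $x-x^*=re$ with $r\ge0$ and $\|e\|=1$. Let $t=\langle u,e\rangle$,
and let $\bar u=u-2te$ be the mirror image of $u$. Then $\bar u$ has the same
distribution as $u$, and $\langle\bar u,e\rangle=-t$. Averaging the
contributions of $u$ and $\bar u$ cancels $f(x)$:
\[
\E\langle g_\mu(x),x-x^*\rangle
=\E\left[rt\,\frac{f(x+\mu u)-f(x+\mu\bar u)}{2\mu}\right].
\]
By the mean value theorem, the fraction equals $t\langle\nabla f(y),e\rangle$
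for some $y$ on the chord from $x+\mu\bar u$ to $x+\mu u$. Both ends of the
chord are at distance $\mu\|u\|$ from $x$, so $\|y-x\|\le\mu\|u\|$. Hence, for
every $u$, the expression in brackets equals
\[
t^2\langle\nabla f(y),x-x^*\rangle
\overset{(\ref{eq:three})}{\ge}
t^2\left(f(x)-f^*-\tfrac12L_1\mu^2\|u\|^2\right).
\]
The right-hand side does not involve $y$, and (\ref{eq:mixed}) gives its
expectation.

(b) By (\ref{eq:taylor}), $g_\mu(x)=(\langle\nabla f(x),u\rangle+\rho)u$ with
$|\rho|\le\frac12L_1\mu\|u\|^2$. Therefore
\[
\|g_\mu(x)\|^2\le 2\langle\nabla f(x),u\rangle^2\|u\|^2+\tfrac12L_1^2\mu^2\|u\|^6 .
\]
Take expectations using (\ref{eq:mom}) and (\ref{eq:mixed}), and apply
(\ref{eq:grad}).
\end{proof}

\section{The \STARS{} Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite{CW}, with the step length used in
both of its convergence theorems. The rule for $\mu_k$ depends on the noise
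model and is given in the next two sections.

\begin{algorithm}[ht]
\caption{(\STARS{} \cite{CW})}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x_0$, let $h=\frac{1}{4L_1(n+4)}$.
\FOR{$k=0,1,2,\dots$}
\STATE Select $\mu_k>0$ and draw a direction $u_k$.
\STATE Form
$\displaystyle s_k=\frac{\tilde f(x_k+\mu_ku_k;\xi_k)-\tilde f(x_k;\xi_k')}{\mu_k}\,u_k$
and let $x_{k+1}=x_k-hs_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Sampling]\label{as:sample}
The directions $u_k$ have distribution $\mathcal N(0,I_n)$. Each evaluation of
$\tilde f$ uses its own copy of $\xi$. All these random variables are
independent.
\end{assumption}

This is the independence used in the analysis of \cite{CW}, where $\xi_k'$ is
labeled $\xi_{k-1}$. The remark after Theorem~\ref{thm:add} covers additive
noise that is actually carried over from the previous iteration.

Define the scalar $\delta_k$, the noise in the difference quotient, by
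$s_k=g_{\mu_k}(x_k)+\delta_ku_k$. By (\ref{eq:prob}) and
Assumption~\ref{as:sample}, $\E[\delta_k\mid x_k,\mu_k,u_k]=0$. Let
$\phi_k=\E[f(x_k)]$ and
\[
B_k=\E\left[\tfrac12L_1^2(n+6)^3\mu_k^2+\delta_k^2\|u_k\|^2\right].
\]

\begin{lemma}\label{lem:rate}
Under Assumption~\ref{as:sample}, for every $N\ge0$,
\[
\frac1{N+1}\sum_{k=0}^N(\phi_k-f^*)
\le\frac{4L_1(n+4)}{N+1}\|x_0-x^*\|^2+\frac{h}{N+1}\sum_{k=0}^NB_k .
\]
\end{lemma}

\begin{proof}
We may assume that $B_0,\dots,B_N$ are finite. Let $r_k=\|x_k-x^*\|$, and let
$\E_k$ denote expectation given $(x_k,\mu_k)$. When $r_{k+1}^2$ is expanded,
the terms linear in $\delta_k$ have mean zero, so
\[
\E_k[r_{k+1}^2]=r_k^2-2h\,\E_k\langle g_{\mu_k}(x_k),x_k-x^*\rangle
+h^2\E_k\|g_{\mu_k}(x_k)\|^2+h^2\E_k\big[\delta_k^2\|u_k\|^2\big].
\]
Insert Lemma~\ref{lem:main} and use $h=4L_1(n+4)h^2$. The coefficient of
$f(x_k)-f^*$ is $-2h+4L_1(n+2)h^2\le-h$. The coefficient of $\mu_k^2$ is
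\[
hL_1(n+2)+\tfrac12h^2L_1^2n(n+2)(n+4)=\tfrac12h^2L_1^2(n+2)(n+4)(n+8),
\]
which is at most $\frac12h^2L_1^2(n+6)^3$ because $(n+4)(n+8)\le(n+6)^2$. Thus
\[
\E[r_{k+1}^2]+h(\phi_k-f^*)\le\E[r_k^2]+h^2B_k .
\]
All terms are finite by induction on $k$. Sum over $k=0,\dots,N$ and divide by
$h(N+1)$.
\end{proof}

\section{Additive Noise}\label{sec:add}

\begin{assumption}[Additive noise]\label{as:add}
$\tilde f(x;\xi)=f(x)+\nu(x;\xi)$, where for every $x$ the error $\nu(x;\xi)$
has mean zero and variance $\sigma_a^2\in(0,\infty)$.
\end{assumption}

\subsection{Noise and Finite Differences}

Here $\mu_k\delta_k$ is the difference of two errors and has conditional
variance $2\sigma_a^2$. For a constant stepsize $\mu_k=\mu$, we therefore have
\begin{equation}\label{eq:Badd}
B_k=\tfrac12L_1^2(n+6)^3\mu^2+\frac{2n\sigma_a^2}{\mu^2}.
\end{equation}

\subsection{Convergence Rate Analysis}

The following is \cite[Theorem~4.5]{CW}, with $\frac{\sqrt2}{2}$ in place of
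the larger constant $\frac{3\sqrt2}{5}$.

\begin{theorem}\label{thm:add}
Suppose that Assumptions~\ref{as:sample} and~\ref{as:add} are satisfied and
that Algorithm~\ref{alg} is run with
\[
\mu_k=\mu=\left[\frac{8\sigma_a^2n}{L_1^2(n+6)^3}\right]^{1/4}.
\]
Then, for every $N\ge0$,
\[
\frac1{N+1}\sum_{k=0}^N(\phi_k-f^*)
\le\frac{4L_1(n+4)}{N+1}\|x_0-x^*\|^2+\frac{\sqrt2}{2}\,\sigma_a(n+4).
\]
\end{theorem}

\begin{proof}
Substituting $\mu$ in (\ref{eq:Badd}) gives
$B_k=\frac{3\sqrt2}{2}L_1\sigma_a\sqrt{n(n+6)^3}$. By the arithmetic--geometric
mean inequality, $\sqrt{n(n+6)^3}\le(n+\frac92)^2\le\frac43(n+4)^2$. Hence
$hB_k\le\frac{\sqrt2}{2}\sigma_a(n+4)$, and Lemma~\ref{lem:rate} applies.
\end{proof}

\paragraph{Remark:} Let $\nu_k$ and $\nu_k'$ be the errors at $x_k+\mu u_k$ and
at $x_k$. The bound of \cite{CW} remains true when $\nu_k'$ depends on earlier
iterations (for instance, $\nu_k'=\nu_{k-1}$), provided that
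$\E[(\nu_k')^2]\le\sigma_a^2$. To see this, let $\E_k$ condition on $\nu_k'$ as
well. Since $\E_k[u_k]=0$, the mean of $s_k$ is unchanged. In the proof of
Lemma~\ref{lem:main}(b), replace $\langle\nabla f(x),u\rangle$ by
$\langle\nabla f(x),u\rangle-\nu_k'/\mu$. The new cross term is odd in $u$, so
$\E_k\|s_k\|^2$ is at most the bound in (b) plus
$n(\sigma_a^2+2(\nu_k')^2)/\mu^2$. Thus $3n\sigma_a^2$ replaces $2n\sigma_a^2$
in (\ref{eq:Badd}). This multiplies $B_k$ by $\frac76$, and
$\frac76\cdot\frac{\sqrt2}{2}<\frac{3\sqrt2}{5}$.

\section{Multiplicative Noise}\label{sec:mul}

\begin{assumption}[Multiplicative noise]\label{as:mul}
The function $f$ is $L_0$-Lipschitz, and $\tilde f(x;\xi)=f(x)(1+\nu(x;\xi))$.
For every $x$, the error $\nu=\nu(x;\xi)$ has mean zero and variance
$\sigma_r^2>0$, and it satisfies $|\nu|\le a<1$ and $\E[(1+\nu)^{-1}]\le b$.
\end{assumption}

In this model, \cite{CW} computes the stepsize from a third independent
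evaluation:
\begin{equation}\label{eq:mumul}
\mu_k=C_4\sqrt{|\tilde f(x_k;\xi_k'')|},\qquad
C_4=\left[\frac{16\sigma_r^2n}{L_1^2(1+3\sigma_r^2)(n+6)^3}\right]^{1/4}.
\end{equation}
The iteration is defined only when $f(x_k)\ne0$; we assume this, as \cite{CW}
does implicitly. We also keep the constants
\[
C_5=\tfrac12C_4^2L_1^2(n+6)^3+(1+b)L_1\sigma_r\sqrt{(1+3\sigma_r^2)n(n+6)^3},
\qquad C_6=3L_0^2\sigma_r^2(n+4)^2
\]
of that paper. By the definition of $C_4$, the second term of $C_5$ equals
$4(1+b)n\sigma_r^2/C_4^2$.

\subsection{Noise and Finite Differences}

Since $f(x+\mu u)^2\le2f(x)^2+2L_0^2\mu^2\|u\|^2$, we have
\begin{equation}\label{eq:varmul}
\E[\delta_k^2\mid x_k,\mu_k,u_k]
=\sigma_r^2\,\frac{f(x_k+\mu_ku_k)^2+f(x_k)^2}{\mu_k^2}
\le\frac{3\sigma_r^2f(x_k)^2}{\mu_k^2}+2L_0^2\sigma_r^2\|u_k\|^2 .
\end{equation}

\subsection{Convergence Rate Analysis}

\begin{theorem}\label{thm:mul}
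Suppose that Assumptions~\ref{as:sample} and~\ref{as:mul} are satisfied and
that Algorithm~\ref{alg} is run with the stepsizes (\ref{eq:mumul}). If
$N\ge0$ and $M\ge\frac1{N+1}\sum_{k=0}^N\E|f(x_k)|$, then
\[
\frac1{N+1}\sum_{k=0}^N(\phi_k-f^*)
\le\frac{4L_1(n+4)}{N+1}\|x_0-x^*\|^2+\frac{C_5M+C_6}{4L_1(n+4)} .
\]
\end{theorem}

\begin{proof}
Because $\mu_k^2=C_4^2|f(x_k)|(1+\nu(x_k;\xi_k''))$, we have
\[
\E[\mu_k^2]=C_4^2\,\E|f(x_k)|,\qquad
\E\left[\frac{f(x_k)^2}{\mu_k^2}\right]\le\frac{b}{C_4^2}\,\E|f(x_k)| .
\]
Together with (\ref{eq:varmul}) and (\ref{eq:mom}), these give
\[
B_k\le\left(\tfrac12C_4^2L_1^2(n+6)^3+\frac{3bn\sigma_r^2}{C_4^2}\right)\E|f(x_k)|
+2L_0^2\sigma_r^2n(n+2)\le C_5\,\E|f(x_k)|+C_6 .
\]
Now apply Lemma~\ref{lem:rate}.
\end{proof}

Theorem~\ref{thm:mul} implies \cite[Theorem~5.7]{CW}. The bound there has the
same first term, and its second term is
\[
4L_1(n+4)\left[\left(\frac{C_4^2n}{4(n+4)}+\frac{C_5}{16L_1^2(n+4)^2}\right)M
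+\frac{C_6}{16L_1^2(n+4)^2}\right],
\]
which exceeds ours by $nL_1C_4^2M$.

\paragraph{Remarks:}
\begin{itemize}
\item A minimum is at most an average, so both theorems also bound
$\E[\min_{k\le N}f(x_k)]-f^*$. The iteration counts in \cite{CW} follow as they
do there.
\item Convexity entered only in (\ref{eq:three}), through
$f^*\ge f(y)+\langle\nabla f(y),x^*-y\rangle$. Both theorems therefore hold for
star-convex functions. For exact function values, a bound of this type was
obtained by smoothing in \cite{FPBS}.
\item We used only that the distribution of $u$ is orthogonally invariant, that
$\E\|u\|^2=n$, and that the other two moments are at most their values in
(\ref{eq:mom}). The same proof thus covers directions drawn uniformly from the
sphere of radius $\sqrt n$.
\end{itemize}

\end{document}
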